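# An Eckart–Young Theorem for Non-negative Matrix Factorization under Heavy Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The singular values of a matrix determine the error of its best low-rank approximation. We prove a worst-case counterpart for non-negative matrix factorization (NMF) in the spectral norm. Fix any upper bounds on the singular values of a non-negative matrix of norm at most 1. The worst-case NMF error is then the value of a one-dimensional moment problem, up to an additive γ and a factor poly(1/γ) in the logarithm of the inner dimension. A deterministic algorithm attains the upper bound.

For matrices of rank r plus noise of fixed spectral norm τ, the worst-case error converges to a staircase as r → ∞. Inner dimension exp(ω(r)) gives error τ. For even D, the error is τ^{1/D} throughout the range from exp(ω(r^{1/D})) to exp(o(r^{1/(D−1)})). Polynomial inner dimension achieves any fixed error if τ ≤ r^{−Ω(1)}. If τ = r^{−o(1)}, it is asymptotically no better than the zero matrix in the worst case.

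## 1. When low rank plus heavy noise is NMF plus heavy noise

Bhattacharyya et al. (2016) model a $d\times n$ data matrix as $A=BC+N$, where $B,C\ge0$ and only large averages of the columns of $N$ need be small. Call $N$ *$(\delta,\eta)$-heavy* if

$$\frac1{|T|}\Big\|\sum_{j\in T}N_{\cdot,j}\Big\|_1\le\eta\quad\text{for all }T\subseteq[n]\text{ with }|T|\ge\delta n. \tag{1}$$

They take $\eta=\delta^2$. For Gaussian and correlated noise, they derive (1) from a bound on the spectral norm $\|N\|$.

The SVD tells us whether the data are a low-rank *real* matrix plus noise of small spectral norm. The model asks for more, namely non-negative factors. We determine how much of the second property follows from the first.

**The general law** Write $s_1(A)\ge s_2(A)\ge\cdots$ for the singular values of $A$, padded with zeros. A *profile* is a sequence $1=\sigma_1\ge\sigma_2\ge\cdots\ge0$. We say $A$ *obeys* $\sigma$ if $s_i(A)\le\sigma_i$ for all $i$. Define

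$$\mathrm{err}_\sigma(k)=\sup_{A\ge0\text{ obeying }\sigma}\ \ \inf_{B\in\mathbb R_+^{d\times k},\ C\in\mathbb R_+^{k\times n}}\|A-BC\|,$$

where $A$ ranges over matrices of all sizes. With real factors, this quantity would be $\sigma_{k+1}$ (Eckart & Young, 1936; Mirsky, 1960).

Let $V(m,q)=\sum_{i=0}^q\binom mi$. Maximizing over random variables $t$ with values in $[-1,1]$, define

$$\mathcal M_\sigma(m)=\max\big\{\mathbb E\,t\ :\ |\mathbb E\,t^q|\le\sigma_{V(m,q)}\text{ for }q=1,\dots,m\big\}. \tag{2}$$

The maximum exists by compactness and lies in $[0,1]$.

**Theorem 1.** *For every profile $\sigma$ and all integers $m\ge1$, $k\ge2$,*

$$\mathcal M_\sigma(m)-\frac{4\ln(3k)}{m}\ \le\ \mathrm{err}_\sigma(k)\ \le\ \mathcal M_\sigma(m)+11\Big(\frac m{\ln k}\Big)^{1/8}.$$

So the role of $\sigma_{k+1}$ is played by $\mathcal M_\sigma(m)$, with $m$ of order $\ln k$. No separability, dominance or pure records assumption is made.

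**Noise of constant size** Write $\mathrm{err}(r,\tau,k)$ for $\mathrm{err}_\sigma(k)$ when $\sigma$ consists of $r$ ones followed by $\tau,\tau,\dots$. This profile describes the non-negative matrices of norm at most 1 that are within spectral distance $\tau$ of a real matrix of rank at most $r$. Put

$$h_D(\tau)=\max\big\{\mathbb E\,t\ :\ t\in[-1,1],\ |\mathbb E\,t^D|\le\tau,\ |\mathbb E\,t^{D+1}|\le\tau\big\}.$$

**Corollary 1.** *Fix $\tau\in(0,1)$ and an integer $D\ge1$. Let $r\to\infty$ with $\ln k=\omega(r^{1/D})$ and, if $D\ge2$, with $\ln k=o(r^{1/(D-1)})$. Then*

$$\mathrm{err}(r,\tau,k)\to h_D(\tau).$$

*If $D=1$ or $D$ is even, $h_D(\tau)=\tau^{1/D}$. If $D\ge3$ is odd, $\frac13\tau^{1/(D+1)}\le h_D(\tau)<\tau^{1/(D+1)}$.*

The first four steps are as follows.

| Range of $\ln k$ | Limiting worst-case error |
|---|---|
| $r\ll\ln k$ | $\tau$ |
| $r^{1/2}\ll\ln k\ll r$ | $\tau^{1/2}$ |
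| $r^{1/3}\ll\ln k\ll r^{1/2}$ | $h_3(\tau)=\Theta(\tau^{1/4})$ |
| $r^{1/4}\ll\ln k\ll r^{1/3}$ | $\tau^{1/4}$ |

**Polynomial inner dimension** Here the error satisfies a zero–one law.

**Corollary 2.** *Let $\tau=\tau(r)\in[0,1]$.*

*(a) Suppose $\tau\le r^{-c}$ for a constant $c>0$. For every $\varepsilon\in(0,1)$ there is an integer $a=a(c,\varepsilon)$ such that $\mathrm{err}(r,\tau,r^a)\le\varepsilon$ for all large $r$.*

*(b) Suppose $\tau=r^{-o(1)}$. Then $\mathrm{err}(r,\tau,r^a)\to1$ for every fixed integer $a\ge1$.*

**The $\ell_1$ model** The same powers appear when both the hypothesis and the conclusion are stated in the form (1).

**Corollary 3.** *Let $D\ge2$ be even, $\delta\in(0,\frac12]$ and $\eta\in(0,1]$.*

*(a) Suppose $A$ is column-stochastic and $A=L+N$, where $L$ is real of rank at most $r$ and $N$ is $(\delta,\eta)$-heavy. Then the columns of $A$ can be partitioned into $\exp\big(O(D(r+1)^{1/D}\eta^{-16/D})\big)$ clusters so that subtracting the cluster means leaves a $(\delta,\,28\eta^{1/D}/\delta)$-heavy matrix.*

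*(b) Fix $D,\delta,\eta$ and let $r\to\infty$. There are matrices $A$ satisfying the hypothesis of (a) with the following property. If $B,C\ge0$ have inner dimension $\exp(o(r^{1/(D-1)}))$ and $A-BC$ is $(\delta,\eta')$-heavy, then $\eta'\ge\frac19(\eta\sqrt\delta)^{1/D}-o(1)$.*

These results concern approximation in the worst case. They do not assert recovery of planted factors. We have not optimized the exponent $1/8$ in Theorem 1.

**Earlier work** The algorithms of Arora et al. (2012) and Bhattacharyya et al. (2016) assume that a good non-negative factorization exists. For exact factorization, rank $r$ can require inner dimension $2^{\Omega(\sqrt r)}$ (Fiorini et al., 2015).

The closest existence results are regularity lemmas (Frieze & Kannan, 1999), including their spectral and Schatten-norm forms (Szegedy, 2011; Pascadi, 2023). Rounding the top $r$ singular vectors to a net gives the first step of the staircase, with exponentially many parts. Oveis Gharan and Trevisan (2015) consider graphs with $r$ normalized eigenvalues of magnitude above $\varepsilon/2$. They obtain cut-norm error $\varepsilon$ from $O(r/\varepsilon^2)$ signed cut matrices, which induce $2^{O(r/\varepsilon^2)}$ parts. Our results reduce the exponent from order $r$ to order $r^{1/D}$, for even $D$, when $r$ instead counts singular values down to order $\varepsilon^D$. They also show that this trade-off is optimal. To our knowledge, Theorem 1 and the steps beyond the first are new.

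Several ingredients are borrowed.

- Trading variance against entropy is the principle behind entropy-constrained quantization (Chou et al., 1989) and the decompositions of Eldan (2020).
- The case $q=1$ of Lemma 2 is a form of the local-to-global correlation argument of Barak et al. (2011).
- Tensor powers of vectors are familiar from proofs of Grothendieck's inequality (Pisier, 2012). A related comparison of eigenvalue counts at a threshold and at its square is due to Buhai et al. (2025).
- Lemma 5 is an approachability argument (Blackwell, 1956), and its output has the projective form of Yuan and Oja (2005).
- Lemma 8 is a common-information argument in the manner of Wyner (1975).

## 2. SPLITNMF: A thresholding based Algorithm for arbitrary spectra

This section proves the upper bound. The algorithm splits clusters of columns by thresholding until the residuals have Gaussian tails. Because $A$ is non-negative, the residuals then define a random variable that is nearly feasible for (2). Its mean is nearly the remaining error.

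### 2.1. Notation

We write $\langle Y,Z\rangle=\operatorname{tr}(Y^\top Z)$, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The $i$th row of $Y$ is $Y_i$. For symmetric $Y$, the matrix $Y_+$ is obtained by replacing the negative eigenvalues by zero. Thus $\|Y_+\|_F$ is the Frobenius distance from $Y$ to the negative semidefinite cone.

A *cluster projection* is a matrix $\sum_l u_lu_l^\top$, where the $u_l\in\mathbb R^n_+$ are unit vectors with disjoint supports. The zero matrix is allowed.

Given an integer $m\ge1$ and $\gamma\in(0,1]$, set

$$\lambda=\frac{\gamma^6}{132\,m},\qquad K=\exp\Big(\frac1{\lambda\gamma^2}\Big)=\exp\Big(\frac{132\,m}{\gamma^8}\Big),\qquad J=\Big\lceil\frac{2K}{\gamma^4}\Big\rceil. \tag{3}$$

**Algorithm** **Input:** $A\ge0$ with $\|A\|\le1$, and $m,\gamma$. **Output:** Factors $B,C\ge0$.

For each $\varepsilon\in\{\gamma,2\gamma,\dots,\lceil1/\gamma\rceil\gamma\}$, start from $X_0=0$ and run Steps 1–3 for $\ell=0,\dots,J-1$. Then do Step 4.

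1. **Find Unexplained Directions**: Let $W_\ell=\big(A(I-X_\ell)A^\top-\varepsilon^2I\big)_+$. If $W_\ell=0$, end this run. Otherwise put $G=W_\ell^{1/2}/\sqrt{\operatorname{tr}W_\ell}$.
2. **Split**: Apply the Splitting Procedure to $G$, obtaining a cluster projection $\Pi_{\ell+1}$.
3. **Average**: Put $X_{\ell+1}=(\Pi_1+\dots+\Pi_{\ell+1})/(\ell+1)$.
4. **Form the Factors**: Among the final matrices $X$ of the runs, take one minimizing $\|A(I-X)A^\top\|$. Write $X=UU^\top$, where the columns of $U\ge0$ are the scaled vectors of its cluster projections. Return $B=AU$ and $C=U^\top$.

### 2.2. Splitting Procedure

The input is a $d\times d$ matrix $G$ with $\|G\|_F=1$.

1. Let $\Phi=A^\top G$. If $\Phi=0$, return $0$. Otherwise put $\nu_j=\|\Phi_j\|^2/\|\Phi\|_F^2$, and put $\varphi_j=\Phi_j/\sqrt{\nu_j}$ on the support of $\nu$. Note that $\|\varphi_j\|=\|\Phi\|_F\le1$. Put $g_i=G_i/\|G_i\|$, or $g_i=0$ if $G_i=0$.
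2. Let $\mathcal P$ be the partition of the support of $\nu$ into one part.
3. Repeat the following.
   - (a) Let the residual $F_j$ be $\varphi_j$ minus the $\nu$-weighted mean of $\varphi$ over the part containing $j$.
   - (b) Look for $i$, a sign and $z>0$ such that $S=\{j:\pm\langle g_i,F_j\rangle\ge z\}$ is non-empty and $z^2>\lambda\ln(e/\nu(S))$. It suffices to try the values $z=|\langle g_i,F_j\rangle|$.
   - (c) If such an $S$ exists, split every part by $S$. Otherwise leave the loop.
4. For each part $P$, let $u_P(j)=\sqrt{\nu_j/\nu(P)}$ for $j\in P$, and $u_P(j)=0$ elsewhere. Return $\Pi=\sum_{P:\,\nu(P)\ge1/K}u_Pu_P^\top$.

**Theorem 2.** *Suppose $A\ge0$ obeys $\sigma$.*

*(a) SPLITNMF returns factors of inner dimension at most $\exp(400m/\gamma^8)$ with*
$$\|A-BC\|\le\mathcal M_\sigma(m)+5\gamma.$$

*(b) One can also find $B,C\ge0$ of inner dimension $\exp(O(m/\gamma^{16}))$, with at most one non-zero entry in each column of $C$, such that $\|A-BC\|\le\mathcal M_\sigma(m)+11\gamma$.*

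*Both algorithms are deterministic and do not need to know $\sigma$. The number of real operations and eigendecompositions is polynomial in $d$, $n$ and the stated bound on the inner dimension.*

The proof takes six lemmas. In Lemmas 1–5, $A\ge0$ obeys $\sigma$.

### 2.3. The residuals have Gaussian tails

**Lemma 1.** *The loop makes fewer than $n$ splits. The final partition has entropy $H(\mathcal P)=\sum_P\nu(P)\ln(1/\nu(P))\le1/\lambda$. For every $i$ and every integer $q\ge1$, the final residuals satisfy*

$$\sum_j\nu_j\langle g_i,F_j\rangle^{2q}\le(6q\lambda)^q.$$

*Proof.* Take expectations under $\nu$. Initially $\mathbb E\|F\|^2\le1$. Suppose a split by $S$ turns $\mathcal P,F$ into $\mathcal P',F'$, and put $p=\nu(S)$. Then $F-F'=\mathbb E[F\mid\mathcal P']$ is orthogonal to $F'$. Since $S$ is a union of parts of $\mathcal P'$,

$$\mathbb E\|F\|^2-\mathbb E\|F'\|^2=\mathbb E\big\|\mathbb E[F\mid\mathcal P']\big\|^2\ge p\,\big\|\mathbb E[F\mid S]\big\|^2\ge pz^2>\lambda p\ln(e/p).$$

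The decrease is positive, so the number of parts grows. The entropy grows by at most the binary entropy of $p$, which is at most $p\ln(e/p)$. Summing over the splits gives $H(\mathcal P)\le1/\lambda$.

When the loop ends, $\nu\{j:|\langle g_i,F_j\rangle|\ge z\}\le2e\cdot e^{-z^2/\lambda}$ for every $z>0$. Integrating this tail bounds the $2q$th moment by $2e\,q!\,\lambda^q\le(6q\lambda)^q$. □

### 2.4. From residuals to moments

Let $\widehat\Pi=\sum_{P\in\mathcal P}u_Pu_P^\top$, summed over all the final parts, and let $R=(I-\widehat\Pi)\Phi$. Then $R_j=\sqrt{\nu_j}F_j$ on the support of $\nu$, and $R_j=0$ elsewhere.

**Lemma 2.** *There is a random variable $t\in[-1,1]$ with $\mathbb E\,t\ge\|R\|_F-\gamma$ and*

$$|\mathbb E\,t^q|\le\sigma_{V(m,q)}+(\gamma^2/2)^q\qquad(1\le q\le m+1). \tag{4}$$

*Proof.* Put $w=\|R\|_F$, $\alpha=\sqrt{w^2+\gamma^2}$ and $b_i=\|G_i\|$. On the support of $\nu$, define

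$$a_j=\frac{\sqrt{\nu_j(\|F_j\|^2+\gamma^2)}}{\alpha},\qquad f_j=\frac{F_j}{\sqrt{\|F_j\|^2+\gamma^2}}.$$

Set both to zero elsewhere. Then $a$ and $b$ are non-negative unit vectors, $\|f_j\|\le1$, and $a_jf_j=R_j/\alpha$.

Since $A\ge0$, the numbers $b_iA_{ij}a_j$ are non-negative. Their sum is $b^\top Aa\le1$. Choose the pair $(i,j)$ with probability $b_iA_{ij}a_j$ and put $t=\langle g_i,f_j\rangle$. With the remaining probability put $t=0$. Then

$$\mathbb E\,t=\frac1\alpha\sum_{i,j}A_{ij}\langle G_i,R_j\rangle=\frac{\langle\Phi,R\rangle}{\alpha}=\frac{w^2}{\alpha}\ge\frac{w^2}{w+\gamma}\ge w-\gamma.$$

For $q\ge1$ we have $\mathbb E\,t^q=\langle A,Y\rangle$, where

$$Y_{ij}=b_ia_j\langle g_i,f_j\rangle^q=\big\langle b_i\,g_i^{\otimes q},\ a_j\,f_j^{\otimes q}\big\rangle.$$

This writes $Y$ as a product of two matrices of Frobenius norm at most 1. Hence $\|Y\|_*\le1$. Using $\alpha\ge\gamma$ and Lemma 1, we also have

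$$\|Y\|_F^2=\sum_ib_i^2\sum_j\frac{\nu_j\langle g_i,F_j\rangle^{2q}}{\alpha^2(\|F_j\|^2+\gamma^2)^{q-1}}\le\Big(\frac{6q\lambda}{\gamma^2}\Big)^q.$$

Let $A'$ be the SVD of $A$ truncated to at most $V=V(m,q)$ terms. Then $\|A'\|_F^2\le V$ and $\|A-A'\|\le\sigma_V$. For $q\le m+1$, the standard binomial estimate gives

$$V\le V(m+1,q)\le\big(e(m+1)/q\big)^q\le(2em/q)^q.$$

Therefore

$$|\mathbb E\,t^q|\le\|A-A'\|\,\|Y\|_*+\|A'\|_F\|Y\|_F\le\sigma_V+\Big(\frac{12e\,m\lambda}{\gamma^2}\Big)^{q/2}.$$

Since $12e<33$, the choice of $\lambda$ in (3) gives (4). □

The error terms in (4) can be removed even when the profile has very small entries.

**Lemma 3.** *If $t\in[-1,1]$ satisfies (4), then $\mathbb E\,t\le\mathcal M_\sigma(m)+\gamma$.*

*Proof.* We may assume $\mathbb E\,t>\gamma$. Write $c_q=\sigma_{V(m,q)}$ and $\xi=\gamma^2/2$.

Suppose $q=1$, or $q\le m+1$ is even. Jensen's inequality gives $\mathbb E\,t^q\ge\gamma^q$, so $c_q\ge\gamma^q-\xi^q\ge\gamma^q/2$. Hence $\xi^q\le\gamma^{q+1}/2\le\gamma c_q$.

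Suppose $q$ is odd and $3\le q\le m$. Then $c_q\ge c_{q+1}\ge\gamma^{q+1}/2$. Hence $\xi^q\le\gamma^{q+2}/2\le\gamma c_q$.

So $|\mathbb E\,t^q|\le(1+\gamma)c_q$ for all $q\le m$. Independently of $t$, keep its value with probability $1/(1+\gamma)$ and replace it by zero otherwise. The result is feasible for (2). Thus $\mathbb E\,t\le(1+\gamma)\mathcal M_\sigma(m)\le\mathcal M_\sigma(m)+\gamma$. □

**Lemma 4.** *The Splitting Procedure returns a cluster projection $\Pi$ of rank at most $K$ with*

$$\|(I-\Pi)A^\top G\|_F\le\mathcal M_\sigma(m)+3\gamma.$$

*Proof.* The case $\Phi=0$ is immediate. Otherwise, at most $K$ parts have mass at least $1/K$. By Lemma 1, the remaining parts have total mass at most $H(\mathcal P)/\ln K\le\gamma^2$. Since $\|\Phi_j\|^2\le\nu_j$, this gives $\|(\widehat\Pi-\Pi)\Phi\|_F\le\gamma$. Lemmas 2 and 3 give $\|(I-\widehat\Pi)\Phi\|_F\le\mathcal M_\sigma(m)+2\gamma$. Add the two bounds. □

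### 2.5. Averaging and Rounding

Lemma 4 handles one matrix $G$. The next lemma handles all directions at once, with a number of rounds independent of $d$ and $n$.

**Lemma 5.** *A run with $\varepsilon\ge\mathcal M_\sigma(m)+3\gamma$ ends with $\|A(I-X)A^\top\|\le\varepsilon^2+\gamma^2$.*

*Proof.* This is clear if the run ends with $W_\ell=0$. Otherwise put

$$Z_\ell=A(I-X_\ell)A^\top-\varepsilon^2I,\qquad\Delta=A(X_\ell-\Pi_{\ell+1})A^\top,\qquad\psi_\ell=\|W_\ell\|_F^2.$$

Then $Z_{\ell+1}=Z_\ell+\Delta/(\ell+1)$. The matrices $X_\ell$ and $\Pi_{\ell+1}$ are positive semidefinite, each with squared Frobenius norm at most $K$. So $\|\Delta\|_F^2\le2K$. By Lemma 4,

$$\langle W_\ell,Z_\ell+\Delta\rangle=(\operatorname{tr}W_\ell)\big(\|(I-\Pi_{\ell+1})A^\top G\|_F^2-\varepsilon^2\big)\le0.$$

As $\langle W_\ell,Z_\ell\rangle=\psi_\ell$, we get $\langle W_\ell,\Delta\rangle\le-\psi_\ell$.

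The matrix $Z_\ell-W_\ell$ is negative semidefinite, so $\psi_{\ell+1}\le\|W_\ell+\Delta/(\ell+1)\|_F^2$. Expanding,

$$(\ell+1)^2\psi_{\ell+1}\le(\ell^2-1)\psi_\ell+2K\le\ell^2\psi_\ell+2K.$$

Summing from $\ell=0$ gives $\psi_J\le2K/J\le\gamma^4$. So the largest eigenvalue of $Z_J$ is at most $\gamma^2$. □

**Lemma 6.** *Let $Q\ge0$ satisfy $\|Q\|_F^2\le k_0$. Let $X$ be the average of cluster projections $\Pi_1,\dots,\Pi_{J'}$ of rank at most $K'$, and suppose $\|Q(I-X)Q^\top\|\le25\gamma^2$. Then one can find $B,C\ge0$ with $\|Q-BC\|\le6\gamma$, inner dimension at most $J'K'+J'k_0^2/\gamma^4$, and at most one non-zero entry in each column of $C$.*

*Proof.* Let $x_{j\ell}$ be column $j$ of $Q(I-\Pi_\ell)$. Then $\sum_{j,\ell}\|x_{j\ell}\|^2\le J'k_0$. So at most $J'k_0^2/\gamma^4$ indices $j$ have $\sum_\ell\|x_{j\ell}\|^2>\gamma^4/k_0$. Make each of these columns of $Q$ a basis vector, so that it is reproduced exactly.

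For every other $j$, choose $\ell(j)$ independently and uniformly, and approximate $Q_{\cdot,j}$ by column $j$ of $Q\Pi_{\ell(j)}$. That column is zero or a non-negative multiple of $Qu$, where $u$ is one of the at most $J'K'$ vectors defining the projections.

The error matrix $E$ satisfies $EE^\top=\sum_jx_{j\ell(j)}x_{j\ell(j)}^\top$, summed over these other $j$. Hence $\mathbb E[EE^\top]\preceq Q(I-X)Q^\top$. By independence,

$$\mathbb E\big\|EE^\top-\mathbb E[EE^\top]\big\|_F^2\le\sum_j\mathbb E\|x_{j\ell(j)}\|^4\le\frac{\gamma^4}{k_0}\cdot k_0=\gamma^4.$$

We can attain this bound deterministically by choosing the $\ell(j)$ in turn, each time minimizing the Frobenius norm of the centered partial sum. Then $\|E\|^2\le26\gamma^2$. □

*Proof.* (**of Theorem 2**) Let $\varepsilon$ be the least value tried that is at least $\min(1,\mathcal M_\sigma(m)+3\gamma)$. Then $\varepsilon\le\mathcal M_\sigma(m)+4\gamma$. If $\varepsilon\ge1$, that run ends with $W_0=0$. Otherwise Lemma 5 applies. In both cases, the matrix $X$ chosen in Step 4 satisfies

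$$\|A(I-X)A^\top\|\le\varepsilon^2+\gamma^2\le(\mathcal M_\sigma(m)+5\gamma)^2. \tag{5}$$

Since $0\preceq X\preceq I$, we have $(I-X)^2\preceq I-X$. So (5) also bounds $\|A-AX\|^2$, and $AX=BC$. The inner dimension is at most $JK\le3K^2/\gamma^4\le K^3$. This proves (a).

For (b), let $Q=AX$ and $k_0=\lfloor\exp(400m/\gamma^8)\rfloor$. The matrix $Q\ge0$ obeys the profile $\sigma'$ consisting of $k_0$ ones followed by zeros. Let $m'=O(m/\gamma^8)$ be the least even integer with $2^{m'}>k_0$. The constraint $q=m'$ in (2) forces $t=0$, so $\mathcal M_{\sigma'}(m')=0$.

Run SPLITNMF on $Q$ with parameters $m',\gamma$. By (5), its projections satisfy the hypothesis of Lemma 6. (If the chosen run used none, take the single projection $0$.) That lemma and the triangle inequality give (b). The operation counts follow from Lemma 1 and (3). □

## 3. Worst-case matrices for NMF

Every feasible point of (2) defines a non-negative matrix, namely a mixture of noise operators on the cube. We show that these matrices match the upper bound.

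Let $n=2^m$, and index rows and columns by $\{\pm1\}^m$. For a random variable $t\in[-1,1]$, define

$$A^{(t)}_{xy}=\mathbb E\prod_{i=1}^m\frac{1+t\,x_iy_i}{2}.$$

**Lemma 7.** *The matrix $A^{(t)}$ is symmetric and doubly stochastic. Its eigenvalues are $\mathbb E\,t^q$, each repeated $\binom mq$ times, for $0\le q\le m$. If $t$ is feasible for (2), then $A^{(t)}$ obeys $\sigma$.*

*Proof.* Symmetry and non-negativity are clear. Expanding the product shows that the character $\chi_S(x)=\prod_{i\in S}x_i$ is an eigenvector with eigenvalue $\mathbb E\,t^{|S|}$. Taking $S=\emptyset$ gives the row sums.

List the characters in order of degree. If the $i$th has degree $q$, then $i\le V(m,q)$. For feasible $t$, its eigenvalue has magnitude at most $\sigma_{V(m,q)}\le\sigma_i$. Since $\sigma$ is non-increasing, these bounds remain true after the magnitudes are sorted. □

Write $\|Y\|_{\infty\to1}$ for the maximum of $y^\top Yx$ over vectors $x,y$ with entries in $[-1,1]$.

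**Lemma 8.** *If $Q=BC$, where $B,C\ge0$ have inner dimension $k$, then*

$$\|A^{(t)}-Q\|\ge\mathbb E\,t-\frac{4\ln(3k)}m,\qquad\frac3n\|A^{(t)}-Q\|_{\infty\to1}\ge\mathbb E\,t-\frac{2\ln(3k)}m.$$

*Proof.* Define

$$\Gamma(Y)=\frac1{mn}\sum_{x,y}Y_{xy}\langle x,y\rangle=\frac1{mn}\sum_{i=1}^m\chi_{\{i\}}^\top Y\chi_{\{i\}}.$$

Then $\Gamma(A^{(t)})=\mathbb E\,t$ and $|\Gamma(Y)|\le\|Y\|_{\infty\to1}/n\le\|Y\|$. We claim that

$$\Gamma(Q)\le\frac{2\|Q\|\ln(3k)}m. \tag{6}$$

Assume $Q\ne0$. Write $Q/n=\sum_{l=1}^kp_l\,\beta_l\beta_l'^\top$, with $p_l\ge0$ and probability vectors $\beta_l,\beta_l'$. The total mass $p=\sum_lp_l$ is at most $\|Q\|$.

Let $\mathrm{KL}(\beta)$ denote relative entropy with respect to the uniform distribution on the cube. For every $\theta\in\mathbb R^m$, the variational formula for relative entropy gives

$$\langle\theta,\mathbb E_\beta x\rangle\le\mathrm{KL}(\beta)+\sum_i\ln\cosh\theta_i\le\mathrm{KL}(\beta)+\tfrac12\|\theta\|^2.$$

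Taking $\theta=\mathbb E_\beta x$ yields $\frac12\|\mathbb E_\beta x\|^2\le\mathrm{KL}(\beta)$. Consequently

$$m\,\Gamma(Q)=\sum_lp_l\big\langle\mathbb E_{\beta_l}x,\ \mathbb E_{\beta'_l}y\big\rangle\le\sum_lp_l\big(\mathrm{KL}(\beta_l)+\mathrm{KL}(\beta_l')\big).$$

The mixture $\bar\beta=\sum_l(p_l/p)\beta_l$ equals $Q\mathbf 1/(np)$. By Jensen's inequality, $\mathrm{KL}(\bar\beta)\le\ln(n\|\bar\beta\|^2)\le2\ln(\|Q\|/p)$. The mutual information between the mixture index and the sample is at most $\ln k$. So

$$\sum_lp_l\,\mathrm{KL}(\beta_l)\le p\ln k+2p\ln(\|Q\|/p)\le\|Q\|(\ln k+2/e)\le\|Q\|\ln(3k).$$

The same bound holds for the $\beta_l'$, which proves (6).

For the first assertion we may assume $\|A^{(t)}-Q\|\le1$. Then $\|Q\|\le2$, and (6) gives the assertion.

For the second, put $\zeta=\|A^{(t)}-Q\|_{\infty\to1}/n$. The vectors $Q\mathbf 1$ and $Q^\top\mathbf 1$ are each within $\ell_1$ distance $\zeta n$ of $\mathbf 1$. Define

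$$Q'_{xy}=\frac{Q_{xy}}{\max(1,(Q\mathbf 1)_x)\,\max(1,(Q^\top\mathbf 1)_y)}.$$

This scaling removes total mass at most $2\zeta n$ and keeps the inner dimension. All row and column sums of $Q'$ are at most 1, so $\|Q'\|\le1$. Hence $\mathbb E\,t-3\zeta\le\Gamma(Q')\le2\ln(3k)/m$ by (6). □

*Proof.* (**of Theorem 1**) For the lower bound, apply Lemmas 7 and 8 to a maximizer of (2).

For the upper bound, put $\gamma=(400m/\ln k)^{1/8}$ and note that $5\cdot400^{1/8}<11$. If $\gamma\le1$, apply Theorem 2(a). Otherwise $BC=0$ suffices. □

## 4. Consequences for heavy noise

### 4.1. Noise of bounded spectral norm

Let $\sigma$ consist of $r$ ones followed by $\tau,\tau,\dots$. Put $m_D=\lceil D(r+1)^{1/D}\rceil$. Then $m_D\ge D+1$ and $V(m_D,D)\ge(m_D/D)^D>r$. So (2) includes the two constraints defining $h_D$, and

$$\mathcal M_\sigma(m_D)\le h_D(\tau). \tag{7}$$

*Proof.* (**of Corollary 1**) Theorem 1 and (7) give $\limsup\mathrm{err}(r,\tau,k)\le h_D(\tau)$.

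Let $t$ attain $h_D(\tau)$. One of $D,D+1$ is even and $|t|\le1$, so $|\mathbb E\,t^q|\le\tau$ for every $q\ge D$.

For $D\ge2$, take $m=\lfloor r^{1/(D-1)}\rfloor-1$. Then $V(m,D-1)\le(m+1)^{D-1}\le r$, so the constraints of (2) with $q<D$ hold automatically. Thus $t$ is feasible, and Theorem 1 gives $\mathrm{err}(r,\tau,k)\ge h_D(\tau)-o(1)$. For $D=1$, the variable $t$ is feasible for every $m$, and we let $m\to\infty$.

It remains to evaluate $h_D$. The constant $t=\tau^{1/D}$ always satisfies the two constraints. By Jensen's inequality, it is optimal when $D=1$ or $D$ is even.

Let $D\ge3$ be odd and put $\rho=\tau^{1/(D+1)}$. Jensen's inequality gives $h_D(\tau)\le\rho$. Equality would force $t=\rho$ almost surely, which violates the constraint on the $D$th moment. For the lower bound, let $t=-\rho$ with probability $p=1/(2^D+1)\le1/9$, and let $t=\rho/2$ otherwise. Then $\mathbb E\,t^D=0$, $\mathbb E\,t^{D+1}\le\tau$, and $\mathbb E\,t=\rho(1-3p)/2\ge\rho/3$. □

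*Proof.* (**of Corollary 2**) (a) Let $D$ be the largest even integer not exceeding $c\ln r/\ln(2/\varepsilon)$. For large $r$, we have $h_D(\tau)=\tau^{1/D}\le\varepsilon/2$ and $m_D=O_{c,\varepsilon}(\ln r)$. Apply Theorem 1 and (7) with $a$ large enough.

(b) Fix $\rho\in(0,1)$ and $b\ge1$, and put $m=\lceil b\ln r\rceil$. Choose $\theta\in(0,1)$ with $\theta\ln(e/\theta)\le1/(2b)$. For large $r$:

- if $q\le\theta m$, then $V(m,q)\le(e/\theta)^{\theta m}\le r$;
- if $q>\theta m$, then $\rho^q\le r^{-\theta b\ln(1/\rho)}\le\tau$.

So the constant $t=\rho$ is feasible, and Theorem 1 gives $\liminf\mathrm{err}(r,\tau,r^a)\ge\rho-4a/b$. Let $b\to\infty$ and $\rho\to1$. The zero matrix shows that the error is at most 1. □

By Theorem 2(b), both corollaries remain true if $C$ must have at most one non-zero entry per column. So in these limits, clustering has the same worst-case error as unrestricted NMF.

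### 4.2. Noise with bounded subset averages

If $N$ is $(\delta,\eta)$-heavy and $\delta\le\frac12$, then

$$\|N\|_{\infty\to1}\le3\eta n. \tag{8}$$

Indeed, every sign vector equals $\pm(2\cdot\mathbf 1_T-\mathbf 1)$ for some $T$ with $|T|\ge n/2$.

We use Grothendieck's factorization theorem (see Pisier, 2012). It states that for every real matrix $N$ there are probability vectors $\mu',\nu'$ such that, for all $x,y$,

$$|y^\top Nx|\le2\|N\|_{\infty\to1}\Big(\sum_i\mu_i'y_i^2\Big)^{1/2}\Big(\sum_j\nu_j'x_j^2\Big)^{1/2}. \tag{9}$$

Here 2 is an upper bound on the real Grothendieck constant.

*Proof.* (**of Corollary 3**) (a) Put $\mu=\frac12(\mu'+A\mathbf 1/n)$ and $\nu=\frac12(\nu'+\mathbf 1/n)$. Rows with $\mu_i=0$ are zero in $A$, and we delete them. For a matrix $Y$, write

$$\bar Y_{ij}=\frac{Y_{ij}}{2n\sqrt{\mu_i\nu_j}}.$$

The entries of $A/n$ form a probability distribution whose marginals are at most $2\mu$ and $2\nu$. So $\|\bar A\|\le1$ by the Cauchy–Schwarz inequality. By (8) and (9), $\|\bar N\|\le6\eta$. Hence $s_{r+1}(\bar A)\le\min(1,6\eta)$.

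Apply Theorem 2(b) to $\bar A$ with $m=m_D$ and $\gamma=\eta^{1/D}/11$. By (7), we obtain a matrix $\bar Q$ with

$$\|\bar A-\bar Q\|\le(6\eta)^{1/D}+\eta^{1/D}\le\zeta,\qquad\text{where }\zeta=3.5\,\eta^{1/D}.$$

Undoing the scaling gives $\|A-Q\|_{\infty\to1}\le2\zeta n$. Each column of $Q$ is a non-negative multiple of one of $\exp(O(m_D\,\eta^{-16/D}))$ probability vectors. These vectors define the clusters, with zero columns assigned arbitrarily.

Let $Q'$ replace each column of $Q$ by the probability vector of its cluster. Then

$$\sum_j\|Q_{\cdot,j}-Q'_{\cdot,j}\|_1=\|(A-Q)^\top\mathbf 1\|_1\le2\zeta n,$$

so $\|A-Q'\|_{\infty\to1}\le4\zeta n$. Let $P$ be the $n\times n$ matrix that averages within clusters. Since $Q'P=Q'$, we have $A-AP=(A-Q')(I-P)$. Therefore

$$\|A-AP\|_{\infty\to1}\le8\zeta n=28\,\eta^{1/D}n.$$

Applying this to $\mathbf 1_T$ and dividing by $|T|\ge\delta n$ proves (a).

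(b) Take $m=\lfloor r^{1/(D-1)}\rfloor-1$ and $A=A^{(t)}$, where $t$ is the constant $(\eta\sqrt\delta)^{1/D}$. Let $L$ be the part of $A$ acting on characters of degree less than $D$. Then $L$ has rank at most $r$, and $N=A-L$ satisfies $\|N\|\le\eta\sqrt\delta$. For $|T|\ge\delta n$,

$$\|N\mathbf 1_T\|_1\le\sqrt{n|T|}\,\|N\|\le\eta|T|.$$

So $N$ is $(\delta,\eta)$-heavy. If $A-BC$ is $(\delta,\eta')$-heavy and the inner dimension is $k$, then (8) and Lemma 8 give

$$9\eta'\ge(\eta\sqrt\delta)^{1/D}-\frac{2\ln(3k)}m.$$

The last term is $o(1)$ when $\ln k=o(r^{1/(D-1)})$. □

## References

Arora, Sanjeev, Ge, Rong, Kannan, Ravi, and Moitra, Ankur. Computing a nonnegative matrix factorization – provably. In *STOC*, 2012.

Barak, Boaz, Raghavendra, Prasad, and Steurer, David. Rounding semidefinite programming hierarchies via global correlation. In *FOCS*, 2011.

Bhattacharyya, Chiranjib, Goyal, Navin, Kannan, Ravindran, and Pani, Jagdeep. Non-negative matrix factorization under heavy noise (with supplement). In *ICML*, 2016.

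Blackwell, David. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6, 1956.

Buhai, Rares-Darius, Hua, Yiding, Steurer, David, and Vári-Kakas, Andor. Finding colorings in one-sided expanders. In *FOCS*, 2025.

Chou, Philip A., Lookabaugh, Tom, and Gray, Robert M. Entropy-constrained vector quantization. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 37, 1989.

Eckart, Carl and Young, Gale. The approximation of one matrix by another of lower rank. *Psychometrika*, 1, 1936.

Eldan, Ronen. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 176, 2020.

Fiorini, Samuel, Massar, Serge, Pokutta, Sebastian, Tiwary, Hans Raj, and de Wolf, Ronald. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62, 2015.

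Frieze, Alan and Kannan, Ravi. Quick approximation to matrices and applications. *Combinatorica*, 19, 1999.

Mirsky, Leon. Symmetric gauge functions and unitarily invariant norms. *Quarterly Journal of Mathematics*, 11, 1960.

Oveis Gharan, Shayan and Trevisan, Luca. A new regularity lemma and faster approximation algorithms for low threshold rank graphs. *Theory of Computing*, 11, 2015. arXiv:1212.1831.

Pascadi, Alexandru. The sparse regularity method with Schatten norms and entropy. arXiv:2305.08567, 2023.

Pisier, Gilles. Grothendieck's theorem, past and present. *Bulletin of the American Mathematical Society*, 49, 2012.

Szegedy, Balázs. Limits of kernel operators and the spectral regularity lemma. *European Journal of Combinatorics*, 32, 2011. arXiv:1003.5588.

Wyner, Aaron D. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21, 1975.

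Yuan, Zhijian and Oja, Erkki. Projective nonnegative matrix factorization for image compression and feature extraction. In *Scandinavian Conference on Image Analysis*, 2005.
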